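\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Global Prescribed-Time Control and Obstacle Avoidance for Uncertain Euler-Lagrange Systems under Disturbances of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers fully actuated Euler-Lagrange systems with exact state measurement in a known, connected, open free space of arbitrary shape. One smooth, memoryless, time-varying feedback is shown to bring every initial state to rest at the goal at a prescribed time, without collision, under every bounded matched disturbance. No disturbance bound is used, and only a growth envelope of the model is needed, up to an unknown factor. The gains are unbounded, but the input is bounded along each trajectory. If the free space has a compact smooth boundary, then for each disturbance signal the peak input is locally $L^p$ in the initial state for all $p<\infty$. This cannot be improved to $p=\infty$ by any continuous, locally Lipschitz state feedback unless the free space is contractible. The design adds a deformation of space to the usual mapping of time. For a known unperturbed model, the same idea converts any locally Lipschitz asymptotically stabilizing controller into a prescribed-time one, with no decay assumption and no change of path outside a small ball.
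\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{robot} working to a deadline must arrive on time and must not hit anything on the way, even when its load and the forces acting on it are poorly known. Prescribed-time controllers (PTCs), introduced by Song \emph{et al.} \cite{song}, meet the first requirement with gains that grow as the deadline approaches; see \cite{survey,review} for surveys. In the absence of obstacles, model-free PTCs are available for Euler-Lagrange systems with disturbances of unknown size \cite{tie}.

Shakouri and Assadian \cite{source} obtain a PTC by compressing the time axis of a conventional infinite-time controller (ITC), and they extend the method to higher-order systems in \cite{framework}. Their main theorem \cite[Theorem 1]{source} transfers stability, attractivity and obstacle avoidance from the ITC to the PTC. It requires the exact model and a decay assumption on the ITC, and its avoidance statement concerns the unperturbed system. The PTC also inherits the domain of attraction of the ITC. For a locally Lipschitz asymptotically stabilizing ITC this domain is contractible, so it cannot be the whole state space when the free space surrounds an obstacle \cite{kr,bhat}.

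The same obstruction shapes the literature on navigation. Artificial potentials \cite{khatib} can have spurious minima, and navigation functions \cite{kr} give convergence from almost every initial state. Almost global results exist for second-order robots \cite{sawant}, for uncertain second-order robots \cite{verginis}, and, in prescribed time, for kinematic models \cite{vrohidis,inptc}. Disturbances are treated in \cite{inptc} by tracking a generated reference up to a residual error. Tube methods \cite{das,sawarkar,tubes} reach a target set in prescribed time, in \cite{das,sawarkar} with unknown dynamics, but the tube depends on the initial data and is subject to feasibility conditions. Hybrid feedback achieves global convergence by means of memory and switching \cite{hybrid}. For continuous time-varying feedback, the topological obstruction persists if convergence is required to be uniform \cite{bernuau}.

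\subsection{Contribution of the paper}
We keep the controller class $u=h(\dot q,q,t)$ of \cite{source} and strengthen its main theorem as follows.
\begin{enumerate}
\item For a known unperturbed model, the decay assumption is removed (Theorem~\ref{th:nom}). The path changes only in an arbitrarily small ball around the goal. Section~\ref{ex:slow} shows that some change is unavoidable.
\item For any known connected open free space, one smooth feedback gives collision-free, exact convergence with bounded input from \emph{every} initial state and under \emph{every} bounded disturbance (Theorem~\ref{th:pert}). The model is replaced by a growth envelope (Assumption~\ref{as:model}).
\item If the potential used in the design has finitely many critical points, the initial states in a compact set that need an input larger than a constant times $\ell^N$ have volume $O(e^{-\ell})$, for some $N$ and each disturbance signal (Theorem~\ref{th:peak}). Such a potential exists whenever the free space has a compact smooth boundary. In a non-contractible free space the exceptional states cannot be eliminated (Proposition~\ref{pr:lim}).
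\end{enumerate}
To our knowledge, items 2 and 3 have not been obtained before with a continuous memoryless feedback in the presence of obstacles.

The main idea is to leave the unwanted critical points of a potential in place and to deform the coordinates so that all of them arrive at the goal at the deadline. It then does not matter at which critical point a disturbance traps the system. Several ingredients are borrowed. The time mapping is from \cite{source}, scaling of the state is from \cite{song}, and transporting a potential by a diffeomorphism is from \cite{kr}. The velocity error is normalized by a shrinking width, as in funnel and prescribed-performance control \cite{funnel,ppc}, and is regulated by nonlinear damping \cite{khalil}. Theorem~\ref{th:peak} uses the classical method of invariant cones, together with a two-trajectory estimate near a saddle similar to that of \cite{jin}.

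\subsection{Notation}
The Euclidean and induced norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and Lebesgue measure $\vol$. The closed ball of radius $R$ about the origin is $B_R$. Smooth means $C^\infty$. A dot denotes differentiation in physical time $t$, and a prime denotes differentiation in the mapped time $s$. The deadline is $\tau>0$, and $\sigma=\tau-t$.

\section{Preliminaries}
This section states the problem and then constructs the mappings of time and space.

\subsection{Basic Formulations and Problem Statement}
Let the free space $Q\subset\R^n$ be open and connected, and let the goal be $0\in Q$. The state is $x=(q,\dot q)\in X=Q\times\R^n$, and
\begin{equation}\label{eq:sys}
M(q)\ddot q+C(\dot q,q)\dot q+g(q)=u+d(t).
\end{equation}
The functions $M$, $C$ and $g$ are locally Lipschitz, $M$ is symmetric positive definite, and $C$ is linear in $\dot q$. The system is called nominal if $d=0$. Solutions are understood in the sense of Carath\'eodory, and time is counted from the activation of the controller.

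\begin{assumption}\label{as:d}
The disturbance is measurable, and $\|d(t)\|\le\bar d$ on $[0,\tau)$ for an unknown constant $\bar d$.
\end{assumption}

\begin{assumption}\label{as:model}
A smooth function $b:Q\to[1,\infty)$ is known such that, with $\beta(x)=b(q)(1+\|\dot q\|^2)$ and an unknown constant $\theta\ge1$,
\begin{equation}\label{eq:env}
\|M\|\le\theta\beta,\quad \|M^{-1}\|\,(1+\|C\dot q+g\|)\le\theta\beta\quad\text{on }X.
\end{equation}
\end{assumption}

Every known model admits such a function $b$. The choice $b=1$ serves all models for which $M$, $M^{-1}$, $g$ and the coefficients of $C$ are bounded on $Q$. If $Q$ is bounded, this includes every model \eqref{eq:sys} defined on all of $\R^n$.

\begin{problem}\label{pb}
Given $Q$, $\tau$ and $b$, find a smooth feedback $u=h(\dot q,q,t)$ on $X\times[0,\tau)$ such that, under Assumptions~\ref{as:d} and~\ref{as:model}, every solution stays in $X$, has a bounded input, and satisfies $x(t)\to0$ as $t\to\tau^-$.
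\end{problem}

\subsection{Mapping Strategy}
Time is mapped by $s=\kappa(t)$ and space is scaled by $\rho(t)$, where
\begin{equation}
\kappa(t)=\frac{\tau t}{\tau-t},\qquad \rho(t)=\Big(1-\frac{t^2}{\tau^2}\Big)^5 .
\end{equation}
Then $\dot\kappa(0)=\rho(0)=1$, $\dot\rho(0)=0$, $\sigma=\tau^2/(\tau+s)$, and
\begin{equation}\label{eq:orders}
\dot\kappa=\frac{\tau^2}{\sigma^2}\ge1,\quad \ddot\kappa=\frac{2\tau^2}{\sigma^3},\quad \rho^{(j)}=O(\sigma^{5-j}),\ j\le2.
\end{equation}

Fix any $R>0$ with $B_{2R}\subset Q$. Take a smooth vector field that equals $-y$ on $B_R$ and is supported in the interior of $B_{2R}$. Let $\Gamma_t$ be its flow at time $-\ln\rho(t)$. Each $\Gamma_t$ is a diffeomorphism of $Q$, and
\begin{equation}\label{eq:gamma}
\Gamma_t(y)=\rho(t)y\ \text{ on }B_R,\qquad \Gamma_t(y)=y\ \text{ off }B_{2R}.
\end{equation}
At $t=0$ we have $\Gamma_t=\mathrm{id}$ and $\partial_t\Gamma_t=0$.

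We use the homogeneity lemma \cite[\S4]{milnor} in the following form. In a connected open set $O\subset\R^n$, any point can be carried to any other by a smooth family of diffeomorphisms that starts at the identity and equals the identity outside a compact subset of $O$. (Join the points by a chain of balls, and in each ball follow a cut-off constant vector field.)

\begin{definition}
A \emph{potential} is a smooth function $V:Q\to[0,\infty)$ with $V(0)=0$, compact sublevel sets, and an invertible Hessian $H_c$ at each critical point $c$. Its critical set is denoted by $Z$, and $\lambda_c$ is the smallest modulus of an eigenvalue of $H_c$.
\end{definition}

The set $Z$ contains $0$ and has finitely many points in each compact subset of $Q$. Spurious local minima are allowed.

\begin{lemma}\label{lem:pot}
Every $Q$ has a potential. One can take $Z$ finite if $\partial Q$ is a compact smooth hypersurface, and $Z=\{0\}$ if $Q$ is diffeomorphic to $\R^n$.
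\end{lemma}
\begin{proof}
Take a smooth $V_0\ge0$ on $Q$ with compact sublevel sets. By Sard's theorem the gradient of $V_0+\|y\|^2$ has a regular value $\xi$. Then $V_1=V_0+\|y\|^2-\xi^Ty$ has compact sublevel sets and only nondegenerate critical points.

If $\partial Q$ is compact and smooth, choose $V_0$ equal to $1/\mathrm{dist}(y,\partial Q)$ near $\partial Q$ and to $\|y\|^2$ for large $\|y\|$. Its critical set is compact. Let $\chi$ be a compactly supported cutoff equal to $1$ near that set, and put instead $V_1=V_0-\chi\,\xi^Ty$, with $\xi$ a small regular value of $\nabla V_0$. All critical points of $V_1$ lie in the interior of the compact set $\{\chi=1\}$. They are therefore nondegenerate and finite in number.

In either case, compose $V_1$ with a diffeomorphism of $Q$ that sends $0$ to a global minimizer, and subtract the minimum. Finally, if $\Theta:Q\to\R^n$ is a diffeomorphism, take $V=\|\Theta-\Theta(0)\|^2$.
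\end{proof}

For $n=1$ the set $Q$ is an interval, and we always take $Z=\{0\}$. The next lemma provides the deformation that gathers $Z$ at the goal.

\begin{lemma}\label{lem:map}
For every potential there is a smooth family $\Phi_t$, $t\in[0,\tau)$, of diffeomorphisms of $Q$ with the following properties.
\begin{enumerate}
\item Each $c\in Z$ has a closed ball $K_c\subset Q$ centered at $c$, a time $T_c<\tau$ and a diffeomorphism $\psi_c$ of $Q$ such that $\psi_c(K_c)\subset B_R$ and
\begin{equation}\label{eq:gather}
\Phi_t(y)=\rho(t)\psi_c(y),\qquad y\in K_c,\ t\ge T_c .
\end{equation}
For $c=0$ we have $T_0=0$ and $\psi_0=\mathrm{id}$.
\item The balls are disjoint, and $\|\nabla^2V-H_c\|\le\lambda_c/4$ on $K_c$.
\item If $Z$ is finite, then $\Phi_t=\Gamma_t\circ\psi$ for $t$ near $\tau$, with a fixed diffeomorphism $\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Enumerate $Z$ as $c_0=0,c_1,\dots$, and use the index $j$ in place of $c_j$. Every ball below is taken small enough to satisfy the Hessian bound and to meet $Z$ only at its center. Start with $\psi_0=\mathrm{id}$ and $K_0\subset\operatorname{int}B_R$.

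Suppose that $K_i$ and $\psi_i$ have been constructed for $i<j$, with $\psi_{j-1}=\mathrm{id}$ on $K_0$. The open set $O_j=Q\setminus\bigcup_{i<j}K_i$ contains $c_j$. It is connected, because $n\ge2$ and a path can be diverted along spheres slightly larger than the removed balls. A point $p_j$ just outside $K_0$ lies in $O_j$ and satisfies $\psi_{j-1}(p_j)\in\operatorname{int}B_R$. The homogeneity lemma gives diffeomorphisms $\eta_{j,\alpha}$, $\alpha\in[0,1]$, supported in $O_j$, with $\eta_{j,0}=\mathrm{id}$ and $\eta_{j,1}(c_j)=p_j$. Put $\psi_j=\psi_{j-1}\circ\eta_{j,1}$, and choose $K_j\subset O_j$ with $\psi_j(K_j)\subset B_R$.

Let $T_j=\tau(1-2^{-j})$. On $[T_{j-1},T_j]$ define $\Psi_t=\psi_{j-1}\circ\eta_{j,\alpha(t)}$, where $\alpha$ rises smoothly from $0$ to $1$ and is constant near both ends. If $Z$ has a last point $c_j$, put $\Psi_t=\psi_j$ for $t\ge T_j$. For $i>j$ the maps $\eta_{i,\alpha}$ fix $K_j$ pointwise, so $\Psi_t=\psi_j$ on $K_j$ for all $t\ge T_j$. By \eqref{eq:gamma}, $\Phi_t=\Gamma_t\circ\Psi_t$ has the required properties.
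\end{proof}

\section{Main Results}
Theorems~\ref{th:nom} and~\ref{th:pert} treat the nominal and the perturbed system, and Theorem~\ref{th:peak} estimates the peak input. We begin with a lemma on perturbed gradient descent.

\begin{lemma}\label{lem:grad}
Fix $\bar V,\bar z>0$. Let $y:[s_1,s_2)\to Q$, with $0\le s_1<s_2\le\infty$, be a $C^1$ curve such that $V(y(s_1))\le\bar V$ and $\|y'+\nabla V(y)\|\le\bar ze^{-s}$.
\begin{enumerate}
\item The curve stays in the compact set $\Omega=\{V\le\bar V+\bar z^2/4\}$.
\item There is an integer $m$, independent of the curve, such that among any $m$ non-overlapping intervals of length at least $1$ there is one on which $y$ stays in a single ball $K_c$.
\item If $c$ is a local minimum, there is a time, depending only on $c$ and $\bar z$, after which $y$ cannot leave $K_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along the curve, $V'\le-\frac12\|\nabla V\|^2+\frac12\bar z^2e^{-2s}$. Integration gives item 1 and
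\begin{equation}\label{eq:budget}
\int_{s_1}^{s_2}\|\nabla V(y)\|^2ds\le2\bar V+\bar z^2/2 .
\end{equation}
Consider the finitely many balls $K_c$ with $c\in\Omega$, and let $\varrho$ be their least radius. Call the concentric open ball of half the radius the core of $K_c$. There are $L_1,L_2>0$ such that $\|\nabla V\|\ge L_1$ on $\Omega$ outside the cores, and $\|y'\|\le L_2$. Take an interval of length at least $1$ on which $y$ does not stay in a single ball. On it, $y$ either avoids all cores or crosses the shell between a core and the boundary of its ball. The interval thus contributes at least $L_1^2\min\{1,\varrho/(2L_2)\}$ to \eqref{eq:budget}, which proves item 2.

At a local minimum, the Hessian bound gives $(y-c)^T\nabla V(y)\ge\frac34\lambda_c\|y-c\|^2$ on $K_c$. Hence $(y-c)^Ty'<0$ on $\partial K_c$ for large $s$, which proves item 3.
\end{proof}

Suppose first that the model is known. Let $f(\dot q,q)$ be a locally Lipschitz ITC, and write its nominal closed loop as $p''=F(p',p)$. For each $t$, define coordinates $(y,\nu)$ on $X$ by
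\begin{equation}\label{eq:nomcoord}
q=\Gamma_t(y),\qquad \dot q=\partial_t\Gamma_t(y)+\dot\kappa\,D\Gamma_t(y)\nu ,
\end{equation}
and apply
\begin{equation}\label{eq:nom}
\begin{split}
u={}&C(\dot q,q)\dot q+g(q)+M(q)\big[\partial_t^2\Gamma_t+2\dot\kappa(\partial_tD\Gamma_t)\nu\\
&+\dot\kappa^2D^2\Gamma_t(\nu,\nu)+D\Gamma_t\big(\ddot\kappa\nu+\dot\kappa^2F(\nu,y)\big)\big],
\end{split}
\end{equation}
where the derivatives of $\Gamma_t$ are evaluated at $y$. For $q\notin B_{2R}$, \eqref{eq:gamma} and the linearity of $C$ reduce \eqref{eq:nom} to the controller of \cite{source}:
\begin{equation}\label{eq:old}
u=\dot\kappa^2f(\dot q/\dot\kappa,q)+(\ddot\kappa/\dot\kappa)M(q)\dot q+(1-\dot\kappa^2)g(q).
\end{equation}

\begin{theorem}[Nominal system]\label{th:nom}
Let $d=0$. Suppose that the ITC solution $p$ from $x_0\in X$ stays in $Q$ and satisfies $(p,p')\to0$, at any rate. Then the solution of \eqref{eq:sys} and \eqref{eq:nom} from $x_0$:
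\begin{enumerate}
\item stays in $Q$, with $q(t)=p(\kappa(t))$ whenever either point is outside $B_{2R}$;
\item satisfies $x(t)\to0$ and $u(t)\to g(0)$ as $t\to\tau^-$.
\end{enumerate}
If the origin is Lyapunov stable under $f$, it is also Lyapunov stable from $t=0$ under \eqref{eq:nom}, continued by $u=f$ for $t\ge\tau$.
\end{theorem}
\begin{proof}
Differentiating \eqref{eq:nomcoord} shows that the closed loop is $\dot y=\dot\kappa\nu$, $\dot\nu=\dot\kappa F(\nu,y)$. At $t=0$ we have $(y,\nu)=x_0$. Hence $q(t)=\Gamma_t(p(\kappa(t)))$, and item 1 follows from \eqref{eq:gamma}. For $t$ near $\tau$ we have $p\in B_R$, so
\begin{gather*}
q=\rho p,\qquad \dot q=\dot\rho p+\rho\dot\kappa p',\\
\ddot q=\ddot\rho p+(2\dot\rho\dot\kappa+\rho\ddot\kappa)p'+\rho\dot\kappa^2F(p',p).
\end{gather*}
By \eqref{eq:orders}, all three tend to zero, and item 2 follows from \eqref{eq:sys}. If $p$ stays in $B_R$ from the start, the first line bounds $\|x(t)\|$ by a constant times $\|(p,p')(\kappa(t))\|$. This gives stability on $[0,\tau)$, and it gives $x(\tau^-)=0$ whenever $p'$ is also bounded. After $\tau$, the ITC keeps the state at its equilibrium.
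\end{proof}

We now turn to Problem~\ref{pb}. Fix a potential $V$ and a family $\Phi_t$ from Lemma~\ref{lem:map}. With $J=D\Phi_t(y)$, define
\begin{equation}\label{eq:vr}
v=\partial_t\Phi_t(y)-\dot\kappa J\nabla V(y),\qquad r=\frac{e^{-\kappa(t)}}{\|J^{-1}\|_F}
\end{equation}
as functions of $(y,t)$. The equations
\begin{equation}\label{eq:coord}
q=\Phi_t(y),\qquad \dot q=v+rz
\end{equation}
define a smooth change of coordinates $x\leftrightarrow(y,z)$ on all of $X$. Along any motion,
\begin{equation}\label{eq:y}
\dot y=w:=-\dot\kappa\nabla V(y)+rJ^{-1}z
\end{equation}
and $\ddot q=a+r\dot z$, where
\begin{equation}\label{eq:a}
a=\partial_tv+(D_yv)w+\big(\partial_tr+(D_yr)w\big)z .
\end{equation}
Both $z$ and $a$ are smooth functions of $(x,t)$ that do not involve the model. The controller is
\begin{equation}\label{eq:ctrl}
u=h(\dot q,q,t)=g_0-\beta k z,\qquad k=\beta+\|a\|^2 ,
\end{equation}
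where $g_0\in\R^n$ is any constant, possibly zero.

\begin{theorem}[Perturbed system]\label{th:pert}
Let Assumptions~\ref{as:d} and~\ref{as:model} hold. For every $t_1\in[0,\tau)$, the closed loop of \eqref{eq:sys} and \eqref{eq:ctrl} has the following properties.
\begin{enumerate}
\item Every state $x(t_1)\in X$ gives a unique solution on $[t_1,\tau)$, and $q(t)\in Q$ throughout.
\item Along each solution, $q=O(\sigma^5)$, $\dot q=O(\sigma^3)$, and $u$ is bounded. If $d(t)\to d_\tau$ as $t\to\tau^-$, then $u(t)\to g(0)-d_\tau$.
\item If $d=0$ and $g_0=g(0)$, the origin is a stable equilibrium: for each $\varepsilon>0$ there is $\delta>0$ such that $\|x(t_1)\|<\delta$ implies $\|x(t)\|<\varepsilon$ on $[t_1,\tau)$.
\end{enumerate}
In particular, \eqref{eq:ctrl} solves Problem~\ref{pb}.
\end{theorem}
\begin{proof}
The closed loop is locally Lipschitz in the state, so it has a unique maximal solution. It consists of \eqref{eq:y} and
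\begin{equation}\label{eq:z}
r\dot z=-\beta kM^{-1}z+\Delta-a,
\end{equation}
where $\Delta=M^{-1}(g_0+d-C\dot q-g)$. By \eqref{eq:env},
\[
\beta z^TM^{-1}z\ge\|z\|^2/\theta,\qquad \|\Delta\|\le\theta\beta(1+\|g_0\|+\bar d).
\]
Since $\beta\le k$ and $\|a\|\le k$, it follows that
\[
r\,z^T\dot z\le-\frac{k}{\theta}\|z\|\,(\|z\|-z_*),
\]
where $z_*=\theta+\theta^2(1+\|g_0\|+\bar d)$. Therefore
\begin{equation}\label{eq:zbar}
\|z(t)\|\le\bar z:=\max\{\|z(t_1)\|,z_*\}.
\end{equation}
In the mapped time, \eqref{eq:y} reads
\begin{equation}\label{eq:ys}
y'=-\nabla V(y)+\xi,\qquad \xi=rJ^{-1}z/\dot\kappa ,
\end{equation}
and $\|\xi\|\le\bar ze^{-s}$ by the choice of $r$. Lemma~\ref{lem:grad} now confines $(y,z)$ to the compact subset $\Omega\times B_{\bar z}$ of $X$. The solution therefore extends to $[t_1,\tau)$, and $q=\Phi_t(y)\in Q$. This proves item 1.

By item 2 of Lemma~\ref{lem:grad}, $y$ stays in a single ball on all but finitely many of the intervals $s\in[j,j+1]$. Consecutive intervals share an endpoint and the balls are disjoint, so $y$ eventually stays in one ball $K_c$. Its center may be any critical point. On the region $y\in K_c$, $\|z\|\le\bar z$, $t\ge T_c$, equation \eqref{eq:gather} gives
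\[
v=\dot\rho\,\psi_c-\rho\dot\kappa\,D\psi_c\nabla V,\qquad r=\frac{e^{-\kappa}\rho}{\|(D\psi_c)^{-1}\|_F}.
\]
By \eqref{eq:orders}, the quantities $v$, $D_yv$ and $\partial_tr$ are $O(\sigma^3)$, while $r$ and $D_yr$ are $O(\sigma^5)$. Also $\partial_tv=O(\sigma^2)$ and $w=O(\sigma^{-2})$. Since $q\in B_R$ on this region, we obtain there
\begin{equation}\label{eq:term}
\|q\|\le L\sigma^5,\ \ \|\dot q\|\le L\sigma^3,\ \ \|a\|\le L\sigma,\ \ \|u\|\le L,
\end{equation}
with $L$ depending only on the design, $c$ and $\bar z$. Before the solution enters this region for good, $u$ is continuous on a compact time interval. Hence $u$ is bounded.

Suppose that $d\to d_\tau$. Put $A_\tau=\beta(0)^2M(0)^{-1}$ and $z_\tau=(g_0+d_\tau-g(0))/\beta(0)^2$. By \eqref{eq:term}, equation \eqref{eq:z} becomes $r\dot z=-A_\tau(z-z_\tau)+o(1)$. The matrix $A_\tau$ is positive definite and $\int^\tau dt/r=\infty$, so $z\to z_\tau$. Thus $u\to g(0)-d_\tau$, which completes item 2.

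For item 3, equation \eqref{eq:gather} with $c=0$ shows that $x=0$ corresponds to $(y,z)=0$ at all times. There $u=g(0)$, so the origin is an equilibrium. Take $\bar z=z_*$. Choose $T\in[t_1,\tau)$ so late that, from $T$ on, $y$ cannot leave $K_0$ and \eqref{eq:term} with $c=0$ implies $\|x\|<\varepsilon$. By continuous dependence on $[t_1,T]$, a sufficiently small $\delta$ ensures that $\|z(t_1)\|\le z_*$, that $y(T)\in K_0$, and that $\|x\|<\varepsilon$ on $[t_1,T]$.
\end{proof}

\begin{remark}[After the deadline]
The clock may be restarted at $\tau,2\tau,\dots$. For $d=0$ and $g_0=g(0)$, the state then remains at zero after $\tau$. The loop is then globally uniformly prescribed-time stable on $X$ in the sense of \cite{source}, where uniformity refers to the activation time. Under a locally bounded disturbance, the state never leaves $X$ and returns to zero at each multiple of $\tau$. No single-valued feedback can hold $x=0$ on an interval for all disturbances, since that would require $h(0,0,t)=g(0)-d(t)$.
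\end{remark}

The paths of a preferred ITC can be retained without losing the global guarantees.

\begin{corollary}[Retaining an ITC]
Let the model be known, and let a locally Lipschitz ITC $f$ make the origin asymptotically stable. Let $S$ be a compact subset of its domain of attraction in $X$, and let $\varepsilon>0$. There is a continuous feedback, locally Lipschitz in $x$, that satisfies items 1--3 of Theorem~\ref{th:pert} and has the following property. For $d=0$ and $x(0)\in S$, the system follows the ITC path up to a point after which both paths stay in $B_\varepsilon$.
\end{corollary}
\begin{proof}
Attraction is uniform on $S$, so the ITC trajectories from $S$ lie in a compact subset of $X$. Let $\chi(x)$ be a compactly supported smooth cutoff equal to $1$ on that subset. Let $\alpha(t)$ be smooth, equal to $1$ for $t\le\tau/3$ and to $0$ for $t\ge\tau/2$. Let $h_1$ be \eqref{eq:old} with $\kappa$ replaced by a smooth function $\kappa_1$ such that $\kappa_1(0)=0$, $\dot\kappa_1>0$, and $\dot\kappa_1=1$ at $t=0$ and for $t\ge\tau/3$. With $g_0=g(0)$, apply
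\[
u=h+\alpha\chi\,(h_1-h).
\]
The added term is bounded and vanishes for $t\ge\tau/2$. Along any solution it can be absorbed into $d$, so items 1 and 2 hold. It also vanishes at $x=0$, so item 3 follows from continuous dependence up to $\tau/2$ and Theorem~\ref{th:pert}.

For $t\ge\tau/3$ the feedback does not depend on $\kappa_1$. Take $\delta<\varepsilon$ from item 3 with $t_1=\tau/3$. Choose $\kappa_1(\tau/3)$ so large that every ITC solution $p$ from $S$ has $\|(p,p')\|<\delta$ from that time on. Then $q(t)=p(\kappa_1(t))$ up to $\tau/3$, and both paths stay in $B_\varepsilon$ afterwards.
\end{proof}

When $y$ lingers near a saddle, the robot is physically close to the goal. If $y$ leaves the saddle shortly before the deadline, the robot must make a fast excursion. The next theorem shows that this is rare. For a solution starting from $x_0$ at $t=0$, define the peak input
\[
P(x_0,d)=\sup_{0\le t<\tau}\|u(t)\| .
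\]
As a supremum of continuous functions, $P(\cdot,d)$ is lower semicontinuous.

\begin{theorem}[Input assessment]\label{th:peak}
Let $Z$ be finite. Fix a model satisfying Assumption~\ref{as:model}, a compact set $S\subset X$ and a bound $\bar d$. Under \eqref{eq:ctrl} there are constants $L,N$ with the following property. For every signal $d$ bounded by $\bar d$ and every $\ell\ge1$, there is a set $E\subset S$ with $\vol E\le Le^{-\ell}$ such that, for $x_0\in S\setminus E$,
\begin{equation}\label{eq:peak}
P(x_0,d)\le L\ell^N,\quad \|x(t)\|\le L\sigma^3\ \text{ if }\sigma\le\frac1{L\ell}.
\end{equation}
Consequently, $\sup_d\int_SP(x_0,d)^p\,dx_0<\infty$ for all $1\le p<\infty$, the supremum being over these signals. If $Z=\{0\}$, then $E$ is empty and $P\le L$ on $S$.
\end{theorem}
\begin{proof}
No constant below depends on $x_0$, $\ell$ or the particular signal $d$. By \eqref{eq:zbar} and Lemma~\ref{lem:grad}, all solutions from $S$ satisfy $(y,z)\in\Omega\times B_{\bar z}$, with common $\Omega$, $\bar z$ and $m$. Let $\lambda=\min_c\lambda_c$, and let $\Lambda$ be a Lipschitz constant of $\nabla V$ on $\Omega$.

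\emph{Step 1: polynomial bounds.} Call a function of $(y,z,t)$ \emph{moderate} if its supremum and its Lipschitz constant in $(y,z)$ on $\Omega\times B_{\bar z}$ are bounded by a polynomial in $s$. Sums and products of moderate functions are moderate.

Consider the flow of a compactly supported smooth vector field at flow time $\alpha$. Each of its derivatives grows at most exponentially in $|\alpha|$, by Gronwall's inequality applied to the variational equations. Moreover, $1/\rho\le(1+s/\tau)^5$. By item 3 of Lemma~\ref{lem:map}, each partial derivative of $\Phi$ and of $J^{-1}$ in $(y,t)$ is therefore polynomially bounded on a compact neighborhood of $\Omega$, and hence is moderate. The same holds for $r_0=1/\|J^{-1}\|_F\le\|J\|$, for $1/r_0$ and for $v$. The points $q=\Phi_t(y)$ stay in one compact subset of $Q$. Thus $M^{-1}$, $g$, $b$ and the coefficients of $C$, evaluated at $q$, are moderate. So is $u$.

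Since $r=e^{-s}r_0$, equations \eqref{eq:coord}--\eqref{eq:a} express each of $\dot q$ and $a$ as a moderate function of $(y,t)$ plus $e^{-s}$ times a moderate function. The quantities $\beta$, $k$ and $\Delta$ are polynomials in $(\dot q,a)$ with moderate coefficients depending on $(y,t)$, so they have the same form. Dividing \eqref{eq:z} by $r\dot\kappa$ gives
\begin{equation}\label{eq:fast}
z'=e^s\big[-A(y,t)z+G_0(y,t)\big]+G_1(y,z,t),
\end{equation}
with $A$, $G_0$ and $G_1$ moderate. Here $A$ is the value of $\beta kM^{-1}/(r_0\dot\kappa)$ at $z=0$. It is symmetric, with eigenvalues at least $1/(\theta r_0\dot\kappa)$. In \eqref{eq:ys}, the function $e^s\xi$ is moderate.

\emph{Step 2: an invariant cone.} Let $\tilde y$, $\tilde z$ and $\tilde\xi$ denote differences between two solutions from $S$ with the same $d$. By Step 1, there is a polynomial $\omega(s)\ge1$ such that, almost everywhere,
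\begin{align*}
\|\tilde z\|'&\le-(e^s/\omega-\omega)\|\tilde z\|+e^s\omega\|\tilde y\|,\\
\|\tilde\xi\|&\le e^{-s}\omega\,(\|\tilde y\|+\|\tilde z\|),\qquad
\|\tilde y'\|\le\Lambda\|\tilde y\|+\|\tilde\xi\|.
\end{align*}
Put $\phi=\|\tilde z\|-e^{s/2}\|\tilde y\|$. Almost everywhere on $\{\phi>0\}$,
\[
\phi'\le\big(-e^s/\omega+\omega+e^{s/2}\omega+\Lambda+2e^{-s/2}\omega\big)\|\tilde z\| .
\]
Fix $s_0\ge1$ such that, for $s\ge s_0$, this bracket is negative and $2e^{-s/2}\omega\le\lambda/4$. Take $s_0$ also larger than every $\kappa(T_c)$ and every time in item 3 of Lemma~\ref{lem:grad}. If $\tilde z(s_0)=0$, then $\phi\le0$ from $s_0$ on, and hence
\begin{equation}\label{eq:cone}
\|\tilde\xi\|\le\tfrac{\lambda}{4}\|\tilde y\|,\quad \|\tilde y'\|\le(\Lambda+\lambda)\|\tilde y\|,\qquad s\ge s_0 .
\end{equation}

\emph{Step 3: long stays near a saddle.} Put $\gamma=1+2(1+n(\Lambda+\lambda))/\lambda$, so that $\gamma>2$. Let $c\in Z$ not be a local minimum, and let $\alpha\ge s_0$. Let $E_{c,\alpha}$ be the compact set of $x_0\in S$ for which $y(s)\in K_c$ on $[\alpha,\gamma\alpha]$. We claim that
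\begin{equation}\label{eq:vol}
\vol E_{c,\alpha}=O(e^{-\alpha}).
\end{equation}
Fix $z_0$, and consider only those solutions from $E_{c,\alpha}$ with $z(s_0)=z_0$. For any two of them, \eqref{eq:cone} and the Hessian bound on the convex set $K_c$ give $\|\tilde y'+H_c\tilde y\|\le\frac12\lambda_c\|\tilde y\|$ on $[\alpha,\gamma\alpha]$. Let $\Sigma$ be the symmetric matrix that acts as $+1$ on the negative eigenspace of $H_c$ and as $-1$ on the positive eigenspace. Then $W=\tilde y^T\Sigma\tilde y$ satisfies
\[
W'\ge2\lambda_c\|\tilde y\|^2-\lambda_c\|\tilde y\|^2\ge\lambda W .
\]
Fix an eigenvector of $H_c$ with negative eigenvalue. If $\tilde y(\alpha)$ is parallel to it, then $W(\alpha)=\|\tilde y(\alpha)\|^2$. Since $W(\gamma\alpha)\le(\operatorname{diam}K_c)^2$, it follows that
\[
\|\tilde y(\alpha)\|\le\operatorname{diam}(K_c)\,e^{-\lambda(\gamma-1)\alpha/2}.
\]
The values $y(\alpha)$ thus form a compact subset of $K_c$ that meets each line in this direction in a set of at most that diameter. By Fubini's theorem, its volume is $O(e^{-\lambda(\gamma-1)\alpha/2})$.

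By \eqref{eq:cone}, $\|\tilde y(s_0)\|\le e^{(\Lambda+\lambda)\alpha}\|\tilde y(\alpha)\|$. The set of values $y(s_0)$ is therefore a Lipschitz image of the previous set, and its volume is
\[
O\big(e^{n(\Lambda+\lambda)\alpha-\lambda(\gamma-1)\alpha/2}\big)=O(e^{-\alpha}).
\]
Integration over $z_0\in B_{\bar z}$ gives the same bound for the compact set of all values $(y,z)(s_0)$ arising from $E_{c,\alpha}$. On $[0,s_0]$ the solutions lie in a fixed compact set, on which the closed loop is Lipschitz uniformly in $d$. By Gronwall's inequality, $x_0$ is a Lipschitz function of $(y,z)(s_0)$, uniformly in $d$. This proves \eqref{eq:vol}.

\emph{Step 4: conclusion.} Put $\alpha_j=\gamma^js_0\ell$. Let $E$ be the union of the sets $E_{c,\alpha_j}$ over $0\le j<m$ and all $c\in Z$ that are not local minima. By \eqref{eq:vol}, $\vol E=O(e^{-\ell})$.

Let $x_0\in S\setminus E$. By Lemma~\ref{lem:grad}, $y$ stays in a single ball $K_c$ on one of the $m$ intervals $[\alpha_j,\alpha_{j+1}]$. Its center must be a local minimum, so $y\in K_c$ for all $s\ge\alpha_m$. For these times \eqref{eq:term} applies. For $s\le\alpha_m$ the input is bounded by a polynomial in $\alpha_m$, because it is moderate. Since $\alpha_m$ is a constant multiple of $\ell$ and $\sigma=\tau^2/(\tau+s)$, this proves \eqref{eq:peak}.

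The moment bound follows from $\sum_{\ell\ge1}(\ell+1)^{Np}e^{-\ell}<\infty$. If $Z=\{0\}$, the union defining $E$ is empty, and we take $\ell=1$.
\end{proof}

The exceptional set in Theorem~\ref{th:peak} is forced by the topology of $Q$. The proof adapts the retraction argument of \cite{bhat,bernuau}.

\begin{prop}\label{pr:lim}
Let $Q$ be non-contractible and $d=0$. Consider any feedback that is continuous on $X\times[0,\tau)$ and locally Lipschitz in $x$. Suppose that all solutions starting at $t=0$ stay in $X$ and tend to zero as $t\to\tau^-$. Then $P(\cdot,0)$ is not essentially bounded on some compact subset of $X$.
\end{prop}
\begin{proof}
Suppose otherwise. By lower semicontinuity, $P$ is then bounded on every compact subset of $X$. Fix a compact set $S_0\subset Q$, and consider the solutions from $S_0\times\{0\}$. Their inputs have a common bound, so there is $L$ such that $\|\dot x\|\le L$ whenever $\|x\|\le R$. Integrating backwards from $x(\tau^-)=0$ gives $\|x(t)\|\le L\sigma$ as long as $L\sigma\le R$. All these solutions thus have $q(T)\in B_R$ at a common time $T<\tau$.

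The flow on $[0,T]$, followed by a contraction of $B_R$, deforms $S_0$ to a point within $Q$. Since $S_0$ is arbitrary, all homotopy groups of $Q$ vanish. An open subset of $\R^n$ is a CW complex, so Whitehead's theorem \cite[Theorem 4.5]{hatcher} makes $Q$ contractible. This is a contradiction.
\end{proof}

\begin{remark}[Scope]
The set $E$ depends on the signal $d$, although the bound on its volume depends on $d$ only through $\bar d$. The gains in \eqref{eq:ctrl} diverge at the deadline. No robustness to measurement noise or input saturation is claimed; see \cite{aldana,limits} for inherent limitations of PTCs. If the controller is stopped at $\tau-\epsilon$ for a small $\epsilon$, Theorem~\ref{th:peak} with $\ell=1/(L\epsilon)$ bounds the remaining error by $L\epsilon^3$, outside a subset of $S$ of volume at most $Le^{-1/(L\epsilon)}$.
\end{remark}

The design is summarized below.

\begin{alg}[PTC design]
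The data are $Q$, $\tau$ and $b$.
\begin{enumerate}
\item Choose a potential $V$ and locate its critical points. No tuning to remove spurious minima is needed.
\item Construct $\Phi_t$ as in Lemma~\ref{lem:map}.
\item From the current state and time, compute $y=\Phi_t^{-1}(q)$, and then $z$ and $a$ from \eqref{eq:vr}--\eqref{eq:a}.
\item Apply \eqref{eq:ctrl}, with $g_0=g(0)$ if this value is known.
\end{enumerate}
\end{alg}

\section{Examples}
The following two cases cannot be handled by a mapping of time alone.

\subsection{A slowly converging ITC}\label{ex:slow}
Let $Q=\R$, $\ddot q=u$ and $f=-q-\dot q^3$. For $\varrho=(p^2+p'^2)^{1/2}$ we have $\varrho\varrho'=-p'^4$, and LaSalle's principle gives global asymptotic stability. Along a nonzero solution,
\[
(1/\varrho)'=p'^4/\varrho^3\le|p'| .
\]
Since $\varrho\to0$, the path length $\int_0^\infty|p'|\,ds$ is infinite. The decay assumption of \cite{source} requires $|p'|$ to be eventually bounded by an integrable function, so it fails for every time mapping. In fact, no controller can traverse this path in finite time at bounded speed. Theorem~\ref{th:nom} nevertheless gives a global PTC whose input tends to zero and which alters the path only in $[-2R,2R]$.

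\subsection{A circular obstacle}
Let $o=(-4,0)$, $\varrho=\|y-o\|$ and $Q=\{y\in\R^2:\varrho>1\}$. Take
\[
V(y)=\frac{\|y\|^2\varrho^2}{\varrho^2-1}.
\]
A critical point $y\ne0$ satisfies $y/\|y\|^2=(y-o)/(\varrho^2(\varrho^2-1))$. It therefore lies on the horizontal axis, with $\|y\|=\varrho^3-\varrho=\varrho\pm4$. The only solution in $Q$ is $c=(-6,0)$, where $H_c=\operatorname{diag}(80/3,-16/3)$. Hence $V$ is a potential with $Z=\{0,c\}$.

Consider a unit mass under the ITC $f=-\nabla V(q)-\dot q$. If it starts at rest on the axis behind the obstacle, it remains on that ray by symmetry, so no time mapping brings it to the goal. For \eqref{eq:ctrl}, take $R=1$ and a single stage in Lemma~\ref{lem:map}, which carries $c$ around the obstacle into $B_1$. With $b=1$, the resulting feedback brings a point of any unknown mass from every state in $X$ to rest at the goal at time $\tau$, without collision and under any bounded force. Its peak input is locally $L^p$ for every finite $p$ by Theorem~\ref{th:peak}, and Proposition~\ref{pr:lim} excludes $p=\infty$.

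\section{Conclusions}
Deforming space as well as time removes the decay assumption from the conversion of an ITC into a PTC. It also yields a smooth memoryless PTC that avoids arbitrary known fixed obstacles and converges from every state of a connected free space. This controller tolerates bounded disturbances of unknown size and needs only a growth envelope of the model. For potentials with finitely many critical points, the peak input has finite moments of all orders on compact sets of initial states, whereas a uniform bound requires a contractible free space. Underactuated systems and obstacles discovered online are not covered and remain for future work.

\end{document}
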